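# Minimax Exponents for Semialgebraic Indicator Lassos under Bounded Design Densities, with a Characterization of the Highly Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—The highly adaptive lasso (HAL) fits an $L_1$-bounded combination of orthant indicators, and its convergence exponent does not deteriorate with the number of covariates. We determine which semialgebraic families of indicators share this property, and what exponent the others have. To every fixed semialgebraic dictionary of subsets of the unit cube we attach an integer $k$, its order, which measures the freedom in the direction of a jump. For bounded outcomes and a covariate density bounded above and away from zero, the minimax mean squared error over a variation norm ball is $n^{-(k+1)/(2k+1)+o(1)}$, and least squares over the ball attains it. No symmetry or nondegeneracy of the dictionary is assumed. We also prove that $k\le1$ exactly when a fixed semialgebraic transformation of the covariates embeds the ball, up to null sets, in a ball of the sectional variation norm. Thus a semialgebraic indicator dictionary either reduces to HAL or has minimax error at least of order $n^{-3/5}$.**

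## I. Introduction

Many estimators of a conditional mean are weighted sums of indicator functions. Tree ensembles use boxes, oblique trees use polytopes, and threshold networks use half-spaces. The highly adaptive lasso of Benkeser and van der Laan [1] uses orthants and bounds the sum of the absolute weights. This global constraint allows discontinuities, yet it gives an $L_2$ rate faster than $n^{-1/4}$ in every fixed dimension $d$. That is the rate commonly required of nuisance estimators for efficient estimation of causal effects [2].

The argument in [1] uses little about orthants. Classical entropy bounds for convex hulls [3] give squared error $n^{-(p+1)/(2p+1)}$ for any family described by polynomial inequalities with $p$ parameters. Orthants turned out to do much better: their squared error is $n^{-2/3}$ up to logarithms [4], [5], and the same holds for ensembles of axis-parallel trees [6]. For half-spaces, the classical entropy exponent is sharp [7], [8]. Orthants and half-spaces both have $d$ parameters, so neither the dimension nor a count of parameters explains the difference.

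This leaves two questions. What property of the basis functions determines the rate? And can HAL be enlarged in an essential way without losing its exponent?

We answer both for all semialgebraic dictionaries of sets, under the sampling assumptions in the abstract. Fix a point and consider the normal directions of all boundaries in the dictionary that pass through it. Roughly speaking, the order is $k$ if these directions form a set of dimension $k-1$. Theorem 1 shows that the optimal $L_2$ rate is
$$n^{-1/4-1/(8k+4)+o(1)}.$$
Once $k$ is given, the exponent does not depend on the number of covariates, the number of parameters, or the depth of the trees. Theorem 2 shows that every dictionary of order one reduces to HAL on finitely many fixed features.

The main difficulty is the upper bound, since boundaries may have corners, cusps and tangencies, and may degenerate as the parameter varies. We show that the boundaries are ruled by a common family of submanifolds, cover them by thin tubes around these submanifolds, and repeat the construction inside each tube.

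Several ingredients have precedents. The order is closely related to the rank of the rotational curvature in harmonic analysis [9], and our tubes have the parabolic proportions of wave packets and curvelets [9], [10]. The recursion resembles multilevel partition trees [11]. The lower bound extends the nearly orthogonal ridge functions of [7], [8] to curved boundaries. In work on Schur multipliers, Parcet, de la Salle and Tablate [12] showed that a smooth transverse boundary of zero curvature is locally a comparison $f(x)>g(a)$. Theorem 2 needs a global statement that allows singular boundaries.

Section II states the results. Section III describes the geometry of the jumps, Section IV derives an approximation theorem, and Section V proves the rates. Section VI proves the characterization of HAL. Examples and a short discussion follow.

## II. Theoretical Framework

### A. Dictionaries and their variation norm

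Let $\mathcal X=(0,1)^d$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. A *dictionary* is a family
$$S_a=\{x:(x,a)\in S\},\qquad a\in\mathcal A,$$
where $\mathcal A\subset\mathbb R^p$ and $S\subset\mathcal X\times\mathcal A$ are semialgebraic. The parameter set need not be bounded. The variation norm ball of radius $M$ is
$$\mathbf\Psi_M=\Big\{\psi=\int 1_{S_a}\,d\mu(a):\ |\mu|(\mathcal A)\le M\Big\},$$
where $\mu$ ranges over signed Borel measures. For the orthants $\{x\ge a\}$ this is the class of cadlag functions with sectional variation norm $\|\psi\|_v\le M$ [13].

### B. The order of a dictionary

Call $x$ a *jump point* of $S_a$ if, near $x$, the set $S_a$ agrees up to a null set with one side of a smooth hypersurface through $x$. Let $J_a$ be the set of jump points. Let $\Sigma$ be the closure of
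$$\{(x,\xi):\ \text{for some } a,\ x\in J_a\text{ and }\xi\text{ is a unit normal to }J_a\text{ at }x\}.$$
Lemma 1 shows that $\Sigma$ is semialgebraic. The *order* of the dictionary is
$$k=\dim\Sigma-d+1,$$
with $k=0$ if $\Sigma$ is empty. We will see that $0\le k\le\min(d,p)$. Orthants have finitely many normals at each point, so $k=1$. Half-spaces have every normal at each point, so $k=d$.

### C. The minimum loss-based estimator

Fix $M>0$, $B\ge2M$, and a density $p_0$ on $\mathcal X$. Let $\mathcal M$ consist of the distributions $P_0$ of $(X,Y)$ under which $X$ has density $p_0$, $|Y|\le B$, and $\psi_0(x)=E_{P_0}(Y\mid X=x)$ belongs to $\mathbf\Psi_M$. Given $n$ independent observations, take any measurable choice of
$$\psi_{n,M}\in\arg\min_{\psi\in\mathbf\Psi_M}\frac1n\sum_{i=1}^n\{Y_i-\psi(X_i)\}^2.$$
This is a finite lasso problem, with one column for each distinct vector $(1_{S_a}(X_i))_{i\le n}$. For orthants it is the minimizer over the whole class in Theorem 1 of [1]. It can differ from the implementation with knots only at the observations [13].

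We write $\|\cdot\|_{P_0}$ for the $L_2(P_0)$ norm and $P_n$ for the empirical distribution.

*Theorem 1:* Consider a dictionary of order $k$ that contains a set of positive volume.

(i) If $p_0$ is bounded above, then for every $\epsilon>0$ there is $C$ such that
$$\sup_{P_0\in\mathcal M}E\|\psi_{n,M}-\psi_0\|_{P_0}^2\le C\,n^{-\frac{k+1}{2k+1}+\epsilon}.$$

(ii) If $p_0$ is bounded away from zero, then there is $c>0$ such that
$$\inf_{\hat\psi}\sup_{P_0\in\mathcal M}E\|\hat\psi-\psi_0\|_{P_0}^2\ge c\,n^{-\frac{k+1}{2k+1}},$$
where the infimum is over all estimators.

The constants may depend on the dictionary, $M$, $B$ and the bounds on $p_0$.

*Theorem 2:* For a dictionary as in Theorem 1, the following are equivalent.

(a) Its order is at most one.

(b) There are a semialgebraic map $T:\mathcal X\to[0,1]^D$ and a constant $C$ such that every $\psi\in\mathbf\Psi_M$ equals $F\circ T$ almost everywhere, for some cadlag $F$ with $\|F\|_v\le CM$.

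(c) For uniformly distributed $X$, the minimax risk is $o(n^{-3/5})$.

## III. The Geometry of the Jumps

### A. Facts about semialgebraic sets

The *complexity* of a semialgebraic set bounds its ambient dimension and the number and degrees of the polynomials describing it. It places no restriction on their coefficients. In Sections III and IV, the word "bounded" and the constants $C$ refer to bounds depending only on the complexity of the given sets. A *Nash* map is an analytic semialgebraic map. We use four known facts.

**(S1)** First-order definitions, choice functions, connected components and cylindrical decompositions into Nash cells produce boundedly many sets of bounded complexity. A map on an open set is Nash, with locally constant rank, off a set of smaller dimension. A Nash map of constant rank $j$ has an image of dimension $j$. A set of dimension $j$ lies in a $j$-dimensional algebraic set defined by polynomials of bounded degree [14], [15].

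**(S2)** In $\mathbb R^j$, any $N$ nonzero polynomials of bounded degree have at most $CN^j$ sign patterns. The complement of their zero sets has at most $CN^j$ components [15].

**(S3)** A $j$-dimensional subset of a unit cube meets at most $C\delta^{-j}$ cells of a grid of mesh $\delta$. If a connected set lies in a cube of side $\delta$, any two of its points are joined within it by a semialgebraic path of length at most $C\delta$ [16].

**(S4)** Every semialgebraic $G\subset[-1,1]^j$ is covered by the images of boundedly many semialgebraic $C^2$ maps $\varphi:I_1\times\dots\times I_j\to G$ of bounded complexity. Each $I_i$ is $(0,1)$ or a point. The first and second derivatives of $\varphi$ are bounded. The component $\varphi_i$ depends only on the first $i$ variables and is strictly monotone in the $i$th. This is the cellular Yomdin–Gromov lemma of Binyamini and Novikov [17]. Uniformity over coefficients follows by listing them, after rescaling, as the first coordinates.

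We also use the following observation.

**(J)** If a connected open set $O\subset\mathcal X$ meets $J_a$ only within a semialgebraic set of dimension at most $d-2$, then $1_{S_a}$ is almost everywhere constant on $O$.

Indeed, off a closed semialgebraic set of dimension at most $d-2$, the boundary of $S_a$ in $O$ is a smooth hypersurface across which there is no jump. Removing such a set does not disconnect $O$.

### B. Facets and rays

A *facet* consists of a cell of $\mathcal A$, identified with $(0,1)^q$ and given the coordinate $t$, and a Nash function $g(y,t)$ on an open semialgebraic set $U\subset(0,1)^{d-1}\times(0,1)^q$. After a permutation of the covariates, we require that near each point of the graph $x=(y,g(y,t))$, the indicator of $S$ is one on one side and zero on the other.

Write $z=(y,t)$, and let $U_t$ be the part of $U$ with parameter $t$. The location and normal of the jump are
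$$x(z)=(y,g(z)),\qquad \xi(z)=\frac{(-g_y,1)}{(1+|g_y|^2)^{1/2}}.$$
The *rank* $r$ of the facet is the rank of the $d\times q$ matrix $\partial_t(g,g_y)$.

*Lemma 1:* Every dictionary has boundedly many facets, of bounded complexity and constant rank, such that each $J_a$ is covered by the corresponding sets $x(U_t)$, apart from a semialgebraic set of dimension at most $d-2$. The largest rank is $k$, taken to be zero if there are no facets.

On each facet of rank $r\ge1$ there are Nash maps $\rho,w:U\to[-1,1]^{2r-1}$ of bounded complexity, with $|w|=1$, and a positive function $\lambda$ such that
$$\xi\cdot dx=\lambda\,w\cdot d\rho. \tag{1}$$
Moreover, $\gamma=(\rho,w)$ has the following properties.

- **(R1)** The set $\gamma(U)$ has dimension at most $2r-1$.
- **(R2)** The image of each fiber of $\gamma$ under $(x,\xi)$ has dimension at most $d-r$.
- **(R3)** Each $\gamma(U_t)$ has dimension at most $r-1$. Along any semialgebraic path in $\gamma(U_t)$, the form $w\cdot d\rho$ vanishes except at finitely many points.

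We call the sets in (R2) *rays*. In words, all the boundaries are assembled from one family of rays with $2r-1$ parameters, and each boundary uses a subfamily with $r-1$ parameters.

*Proof: Step 1: facets.* We use induction on the dimension of the parameter set. Work on one cell $(0,1)^q$, and let $Z$ be the topological boundary of $S$ in $(0,1)^{d+q}$. Then $\dim Z\le d+q-1$.

We may delete from $Z$ any semialgebraic set of dimension at most $d+q-2$. The parameters over which the deleted set has a fiber of dimension at least $d-1$ form a set of dimension less than $q$, and the induction handles those parameters. We make boundedly many deletions of this kind.

First delete the points near which $Z$ is not a Nash hypersurface. Also discard the critical points of the projection to $t$. By Sard's theorem, their parameters can again be passed to the induction. After further deletions, what remains is a bounded union of graphs over $t$ and $d-1$ of the covariates. Keep the parts across which the indicator changes. These are facets with the required covering property.

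We may assume that $r$ is constant on each facet. If $r\ge1$, then $g_t$ cannot vanish on an open set, so we may also assume $g_t\ne0$.

The map $(x,\xi)$ has rank $d-1+r$. Near a jump point, $J_a$ is a smooth hypersurface, in which the points covered by facets are dense. Hence $\Sigma$ is the closure of the union of the sets $(x,\pm\xi)(U)$. Thus $\Sigma$ is semialgebraic and $k=\max r\le\min(d,p)$.

*Step 2: a foliation.* Fix a facet with $r\ge1$. The form $\xi\cdot dx$ is a positive multiple of
$$\beta=dg-g_y\cdot dy=g_t\cdot dt.$$
With $H=(g_{y_jt_i})$, we have $d\beta=\sum_{j,i}H_{ji}\,dy_j\wedge dt_i$.

Let $\mathcal N$ consist of the vectors $v\in\ker\beta$ for which $d\beta(v,\cdot)$ is a multiple of $\beta$. For $v=(\dot y,\dot t)$ the conditions are
$$g_t\cdot\dot t=0,\qquad H\dot t=0,\qquad H^{\top}\dot y\in\mathbb R g_t.$$
Therefore
$$\mathcal N=\ker d\pi\oplus\ker d\pi',\qquad \pi=(y,g,g_y),\quad \pi'=(t,g_t/|g_t|).$$
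The two kernels have dimensions $q-r$ and $d-r$, so $\mathcal N$ has constant codimension $2r-1$.

By the theorem on Cauchy characteristics [18, Ch. II], $\mathcal N$ is tangent to an analytic foliation. Locally, $\beta$ is a nonvanishing multiple of the pullback of a form on the space of leaves.

*Step 3: semialgebraic labels for the leaves.* Let $\Lambda(z,\eta)$ be the set of $z''$ for which there is $z'$ with
$$|z'-z|<\eta,\quad |z''-z|<\eta,\quad \pi'(z')=\pi'(z),\quad \pi(z'')=\pi(z').$$
This set has bounded complexity. For small $\eta$, the constant rank theorem and the splitting of $\mathcal N$ show that it is a neighborhood of $z$ in its leaf. By (S1), it lies in an algebraic set of dimension $\dim\mathcal N$ defined by polynomials of some bounded degree $D_0$.

Let $I(z)$ be the space of polynomials of degree at most $D_0$ that vanish on $\Lambda(z,\eta)$ for some $\eta>0$. Represent it by the matrix of the orthogonal projection onto it. Then $z\mapsto I(z)$ is semialgebraic of bounded complexity.

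By analyticity, $I(z)$ consists of the polynomials of degree at most $D_0$ that vanish on the whole leaf. So $I$ is constant on leaves. Its fibers have dimension at most $\dim\mathcal N$, because $z$ lies in the common zero set of $I(z)$. After a deletion and a subdivision of $U$, some $2r-1$ entries of the matrix therefore form a Nash submersion $\rho$ with $\ker d\rho=\mathcal N$.

Since $\beta$ vanishes on $\mathcal N$, equation (1) holds for a unique unit vector $w$ and a unique $\lambda>0$. By Step 2, $w$ is locally constant on leaves. Hence $\ker d\gamma=\mathcal N$, which gives (R1). The restriction of $d\pi$ to $\mathcal N$ has rank $d-r$, which gives (R2).

The restriction of $\gamma$ to $U_t$ has rank $(d-1)-(d-r)=r-1$. A semialgebraic path in $\gamma(U_t)$ has a piecewise smooth lift to $U_t$ by (S1), and $\beta$ vanishes on $U_t$. This proves (R3). □

## IV. Approximation by Step Functions

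### A. Covering the jumps by tubes

*Lemma 2:* Consider a dictionary of order at most $k$, and let $0<\delta<1/2$. There is a list of at most $C\delta^{-2k}$ sets $E_j\subset\mathcal X$ of bounded complexity, with numbers $v_j\in[\delta^{d+1},1]$ satisfying $\operatorname{vol}E_j\le v_j$, that has the following property. For every $a$, some sublist covers $J_a$, apart from a semialgebraic set of dimension at most $d-2$, and on that sublist
$$\sum_j v_j\le C\delta^2.$$

*Proof:* It suffices to treat one facet. If its rank is zero, then $x(U)$ is a null set. We list this set with $v=\delta^{d+1}$.

Let $r\ge1$, and apply (S4) to
$$G=\{(\gamma(z);\ x(z),\xi(z);\ z):z\in U\}.$$
It suffices to treat one of the resulting maps. Call its free variables $s,u,u'$, according to the three blocks of coordinates.

Then $\gamma$ is an injective function of $s$ alone. The pair $(x,\xi)$ depends only on $(s,u)$ and is injective in $u$. By (R1) and (R2), $s$ has at most $2r-1$ coordinates and $u$ has at most $d-r$. The first two derivatives of $x(s,u)$ and $\xi(s,u)$ are bounded. Pulling back (1), with $u'$ fixed, gives
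$$\xi\cdot\partial_ux=0,\qquad \xi\cdot\partial_sx=\lambda(s,u)\,w(s)\cdot\partial_s\rho(s). \tag{2}$$
In particular, for fixed $s$, the bounded vectors $\xi\cdot\partial_sx(s,u)$ are all multiples of one unit vector $e(s)$.

For a constant $K$ chosen below, define the tube $E(s)$ as the set of $x'\in\mathcal X$ such that, for some $u$,
$$|x'-x(s,u)|\le K\delta,\qquad |\xi(s,u)\cdot\{x'-x(s,u)\}|\le K\delta^2.$$
It has bounded complexity.

To bound its volume, suppose $|u-u_0|\le C\delta$. Taylor's formula and the first identity in (2) show that the same two inequalities hold at $u_0$, with a larger constant. So $E(s)$ is covered by $C\delta^{-(d-r)}$ sets of volume $C\delta^{d+1}$, and
$$\operatorname{vol}E(s)\le C\delta^{r+1}. \tag{3}$$

Divide the domain of $s$ into at most $C\delta^{-(2r-1)}$ cubes $Q$ of side between $\delta/2$ and $\delta$, with centers $s_Q$. Cut each $Q$ into at most $C/\delta$ slices on which $e(s_Q)\cdot s$ varies by at most $\delta^2$. Choose one point $s_*$ in each slice, and list $E(s_*)$ with $v=\min(1,C\delta^{r+1})$. The list has at most $C\delta^{-2r}$ members. If $s_1$ lies in the slice of $s_*$, Taylor's formula gives, for every $u$,
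$$|\xi(s_Q,u)\cdot\{x(s_1,u)-x(s_*,u)\}|\le C\delta^2. \tag{4}$$

Now fix $t$. The set $L=\{s:\gamma(s)\in\gamma(U_t)\}$ has bounded complexity and dimension at most $r-1$. By (S1) and (S3), the sets $L\cap Q$ have at most $C\delta^{-(r-1)}$ components in total. In each component choose a point $s_1$, and select the tube $E(s_*)$ of its slice.

Any $s$ in that component is joined to $s_1$ within $L\cap Q$ by a semialgebraic path $\sigma$ of length at most $C\delta$. By (R3) and (2), the form $\xi(\sigma,u)\cdot dx(\sigma,u)$ vanishes along this path for each fixed $u$. Therefore
$$|\xi(s_Q,u)\cdot\{x(s,u)-x(s_1,u)\}|=\Big|\int_\sigma\{\xi(s_Q,u)-\xi(\sigma,u)\}\cdot dx\Big|\le C\delta^2.$$
Combine this with (4), and replace $\xi(s_Q,u)$ by $\xi(s_*,u)$ at a further cost of $C\delta^2$. For a large enough $K$, we obtain $x(s,u)\in E(s_*)$ for all $u$.

Every point of $x(U_t)$ has this form for one of the maps from (S4). The selected tubes therefore cover $x(U_t)$, and their numbers $v$ sum to at most $C\delta^{-(r-1)}\delta^{r+1}=C\delta^2$. □

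The proof used only upper bounds on derivatives. This is why the constants remain bounded when the dictionary degenerates.

### B. Mapping a tube back to the cube

A *chart* is a Nash diffeomorphism from $\mathcal X$ onto an open subset of $\mathcal X$.

*Lemma 3:* Let $E\subset\mathcal X$ be semialgebraic, with $\operatorname{vol}E\le v$ and $0<v\le1$. Up to a null set, $E$ is the union of the images of at most $C\{1+\log(1/v)\}^d$ charts. These have bounded complexity and Jacobian at most $Cv$.

*Proof:* For $d=1$, use affine maps onto the intervals of $E$. For $d>1$, it suffices to treat one open cell
$$\{(y,x_d):y\in E',\ f_1(y)<x_d<f_2(y)\}.$$
Let $E'_0$ be the part of $E'$ where $f_2-f_1\le v$. For $j\ge1$, let $E'_j$ be the part where $2^{j-1}v<f_2-f_1\le2^jv$.

Only indices with $2^{1-j}>v$ occur, and $\operatorname{vol}E'_j\le\min(1,2^{1-j})$. Apply the induction hypothesis to $E'_j$ with this bound. Extend each resulting chart by mapping the last variable affinely onto $(f_1,f_2)$. The Jacobian is at most $C2^{1-j}\cdot2^jv$. □

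### C. The approximation theorem

*Theorem 3:* Consider a dictionary of order $k\ge1$, and let $\epsilon>0$. For every $m\ge1$ there is a linear space $W$ of dimension at most $m$, spanned by indicators, with the following property. For every $a$, some $\{0,1\}$-valued $f_a\in W$ satisfies
$$\operatorname{vol}\{f_a\ne1_{S_a}\}\le C_\epsilon\,m^{-1/k+\epsilon}.$$
For $k=0$, one finite-dimensional space gives error zero.

*Proof:* If $k=0$, all the sets $J_a$ lie in one algebraic hypersurface. By (J), the indicators of the components of its complement suffice.

Let $k\ge1$ and fix an integer $\ell$. Constants may now depend on $\ell$. For $0<\delta<1/2$, put
$$N=\delta^{-2k}\log^d(1/\delta).$$

*A tree of charts.* We build a tree of depth $\ell$. Each node $\nu$ carries a chart $\Phi_\nu$ with image $V_\nu$, and the root carries the identity.

At a node $\nu$, the dictionary $\{\Phi_\nu^{-1}(S_a)\}$ has order at most $k$, because a chart acts diffeomorphically on pairs of points and unit normals. Apply Lemma 2 to this dictionary, obtaining sets $E_{\nu j}$. Then apply Lemma 3 to each of them. Composing the resulting charts with $\Phi_\nu$ gives the children $\nu i$ of $\nu$.

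Since the depth is fixed, every individual set and chart has complexity bounded independently of $\delta$. Each node has at most $CN$ children.

*The space.* For a node $\nu$ of depth less than $\ell$, list $\mathcal X$ and all the sets $\Phi_{\nu'}(E_{\nu'j})$ and $V_{\nu'i}$, where $\nu'$ is $\nu$ or an ancestor of $\nu$. This list has at most $CN$ members.

Remove from $\mathcal X$ the zero sets of the nonzero polynomials describing the listed sets. Call the components that remain the *cells of $\nu$*. By (S2) there are at most $CN^d$ of them. Each cell is contained in or disjoint from each listed set. Let $W$ be spanned by the indicators of the cells of all these nodes. Then
$$\dim W\le CN^{\ell-1+d}\le C\delta^{-2k(\ell+d)}. \tag{5}$$
The factor $N^d$ is paid only once, whatever the depth. This is what removes $d$ from the final exponent.

*The approximation.* Fix $a$. At each node, select the children arising from the sublist that Lemma 2 assigns to $a$. Define regions $R_\nu\subset V_\nu$ along selected branches. The root has region $\mathcal X$, and a selected child has
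$$R_{\nu i}=(R_\nu\cap V_{\nu i})\setminus\bigcup_{i'<i,\ i'\text{ selected}}V_{\nu i'}.$$
Let $R_\nu^*$ be the part of $R_\nu$ outside all selected $V_{\nu i}$. The sets $R^*_\nu$ at depths less than $\ell$, together with the regions at depth $\ell$, partition $\mathcal X$.

The set $R^*_\nu$ is a Boolean combination of sets listed for $\nu$. Up to a null set it is therefore a union of cells of $\nu$. Such a cell cannot lie in a selected $\Phi_\nu(E_{\nu j})$, since that set is almost entirely covered by selected children. So the cell is disjoint from all the selected $\Phi_\nu(E_{\nu j})$. By Lemma 2 and (J), $1_{S_a}$ is almost everywhere constant on it.

Let $f_a\in W$ be the sum of the indicators of those cells, in all the $R_\nu^*$, on which this constant is one. Then $f_a=1_{S_a}$ almost everywhere outside the regions at depth $\ell$.

At each node, the Jacobian bounds of the selected charts sum to at most $C\delta^2\log^d(1/\delta)$. Jacobians multiply along branches, so
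$$\operatorname{vol}\{f_a\ne1_{S_a}\}\le\{C\delta^2\log^d(1/\delta)\}^\ell\le C\delta^{2\ell-1}. \tag{6}$$

For large $m$, choose $\delta$ so that the last bound in (5) equals $m$. Then (6) is at most $Cm^{-(2\ell-1)/\{2k(\ell+d)\}}$. Taking $\ell$ large proves the claim. Smaller $m$ are covered by increasing the constant. □

## V. Rates of Convergence

Constants in this section may depend on all the quantities allowed in Theorem 1. It suffices to consider large $n$, since the risk is bounded and the minimax risk is nonincreasing in $n$.

### A. The upper bound

*Proof of Theorem 1(i):* Take $W$ and $f_a$ from Theorem 3, and put
$$\eta=\sup_aP_0(f_a\ne1_{S_a}),\qquad \eta_n=\sup_a\inf_{f\in W}P_n(1_{S_a}-f)^2.$$
By (S2), the dictionary induces at most $Cn^p$ vectors on $n$ points. It is therefore a Vapnik–Chervonenkis class, and has a $1/n$-net in $L_1(P_0)$ of size at most $n^C$ [3].

Let $a'$ index a nearest net element to $S_a$. The sets $\{1_{S_a}\ne f_{a'}\}$ have probability at most $\eta+1/n$, and they induce at most $n^C$ patterns on $2n$ points. The relative deviation inequality of Vapnik and Chervonenkis [19] gives
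$$E\eta_n\le C\{\eta+(\log n)/n\}. \tag{7}$$

Let $\mathcal H_\tau$ be the set of differences $\psi-\psi_0$, with $\psi\in\mathbf\Psi_M$, of norm at most $\tau$. With independent random signs $\varepsilon_i$, define
$$\mathcal R(\tau)=E\sup_{h\in\mathcal H_\tau}\Big|\frac1n\sum_{i=1}^n\varepsilon_ih(X_i)\Big|,\qquad \tau_n^2=\sup_{h\in\mathcal H_\tau}P_nh^2.$$

Condition on the covariates, and let $\Pi$ be the orthogonal projection onto $W$ in $L_2(P_n)$. The terms $\Pi h$ contribute at most $\tau_n(m/n)^{1/2}$ to the conditional expectation.

Each $h-\Pi h$ lies in $2M$ times the absolutely convex hull of the vectors $1_{S_a}-\Pi1_{S_a}$. There are at most $Cn^p$ such vectors, each of squared norm at most $\eta_n$. By the maximal inequality for finitely many sub-Gaussian variables, these terms contribute at most $C(\eta_n\log n/n)^{1/2}$.

Symmetrization and contraction give $E\tau_n^2\le\tau^2+C\mathcal R(\tau)$. Taking expectations, using (7), and solving for $\mathcal R(\tau)$, we get
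$$\mathcal R(\tau)\le C\Big\{\tau\sqrt{\frac mn}+\frac mn+\sqrt{\frac{\eta\log n}{n}}+\frac{\log n}{n}\Big\}.$$

For bounded least squares with $\psi_0$ in the class, the risk is at most $C(\tau_*^2+1/n)$, where $\tau_*^2$ is the fixed point of a constant multiple of this bound, viewed as a function of $\tau^2$ [20, Cor. 5.3]. Consequently,
$$E\|\psi_{n,M}-\psi_0\|_{P_0}^2\le C\Big\{\frac mn+\sqrt{\frac{\eta\log n}{n}}+\frac{\log n}{n}\Big\}.$$
If $k\ge1$, the bound on $p_0$ gives $\eta\le Cm^{-1/k+\epsilon}$, and we take $m=\lceil n^{k/(2k+1)}\rceil$. If $k=0$, we take $m$ fixed and $\eta=0$. □

### B. The lower bound

*Proof of Theorem 1(ii):* Let $k\ge1$, and choose a point of a facet of rank $k$. Keep $k$ parameter coordinates $(\theta,\tau)\in\mathbb R^{k-1}\times\mathbb R$ for which the rank is still $k$ and $g_\tau\ne0$. Fix the others.

Solve $x_d=g(y,\theta,\tau)$ locally as $\tau=\phi(x,\theta)$. Near the chosen point $(x_0,\theta_0,\tau_0)$, and off this graph, $S_{\theta,\tau}$ is given by $\tau<\phi(x,\theta)$ or by the reverse inequality.

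On the restricted facet, the map $(x,\xi)$ is an immersion. Hence, at fixed $x$, the direction of the nonzero vector $\nabla_x\phi(x,\theta)$ is an immersive function of $\theta$. It follows that $(b,\theta)\mapsto b\nabla_x\phi(x,\theta)$ is an immersion at $(1,\theta_0)$. So there are a ball $V$ about $x_0$, a cube $\Theta$ about $\theta_0$ and a number $b_0>1$ such that
$$|l\nabla_x\phi(x,\theta)-l'\nabla_x\phi(x,\theta')|\ge c\Delta,\qquad \Delta=|l-l'|+R|\theta-\theta'|, \tag{8}$$
whenever $x\in V$, $\theta,\theta'\in\Theta$, $R>0$ and $l,l'\in[R,b_0R]$.

Take a smooth function $\zeta(\tau)$ supported where the local description of $S$ is valid and equal to one near $\tau_0$. Shrink $V$ and $\Theta$ so that $\zeta(\phi)=1$ on $V\times\Theta$ and $\nabla_x\phi$ is nearly constant there.

For a large fixed integer $K$, use the indices
$$l\in K\mathbb Z\cap[R,b_0R],\qquad \theta\in(K/R)\mathbb Z^{k-1}\cap\Theta.$$
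For large $R$ there are $m\asymp R^k$ pairs. Given $\alpha\in\mathbb R^m$, define
$$F_\alpha(x)=\sum_\theta\int\frac{d}{d\tau}\Big\{\zeta(\tau)\sum_l\alpha_{l\theta}\cos(l\tau)\Big\}\,1_{S_{\theta,\tau}}(x)\,d\tau.$$
By Parseval's identity and the Cauchy–Schwarz inequality, its representing measure has total variation at most
$$CR\sum_\theta\Big(\sum_l\alpha_{l\theta}^2\Big)^{1/2}\le CR^{(k+1)/2}|\alpha|. \tag{9}$$

On $V$ we have $F_\alpha(x)=\pm\sum_{l,\theta}\alpha_{l\theta}\cos\{l\phi(x,\theta)\}$. Consider the Gram matrix of these cosines under a smooth probability density supported in $V$. Write each product of cosines using the difference and the sum of the phases.

For distinct indices, the difference phase satisfies (8), and its derivatives of each fixed order are $O(\Delta)$. Integrating by parts $k+1$ times bounds its contribution by $C\Delta^{-k-1}$. These contributions have row sums $O(K^{-k-1})$. The sum phase has gradient at least $cR$, so its contributions have row sums $O(R^k\cdot R^{-k-1})$. On the diagonal, the difference phase contributes $1/2$.

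For large $K$ and $R$, the smallest eigenvalue is therefore at least $1/4$. Since $p_0$ is bounded below,
$$\|F_\alpha\|_{P_0}\ge c|\alpha|. \tag{10}$$

By (9) and (10), the functions $F_\alpha$ form an $m$-dimensional space whose $L_2(P_0)$ ball of radius $cR^{-(k+1)/2}$ lies in $\mathbf\Psi_M$. Let $e_1,\dots,e_m$ be an orthonormal basis of this space. Set $R=n^{1/(2k+1)}$ and
$$\psi_\sigma=\kappa n^{-1/2}\sum_{j=1}^m\sigma_je_j,\qquad \sigma\in\{-1,1\}^m.$$
For a small constant $\kappa$, all these functions belong to $\mathbf\Psi_M$. In particular $|\psi_\sigma|\le M$.

Let $Y$ take the values $\pm2M$ with conditional mean $\psi_\sigma(X)$. Both conditional probabilities lie in $[1/4,3/4]$. Changing one sign therefore gives a Kullback–Leibler divergence of at most $C\kappa^2$ between the laws of the sample. Assouad's lemma [21] bounds the minimax risk below by
$$c\,m/n\asymp n^{-(k+1)/(2k+1)}.$$

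If $k=0$, apply the same final argument with $m=1$ and $e_1$ proportional to the indicator of a dictionary set of positive volume. □

## VI. A Characterization of the Highly Adaptive Lasso

We first record that forming trees of fixed depth does not raise the order.

*Lemma 4:* Boolean combinations of a fixed number of sets, taken from dictionaries of order at most $k$, form a dictionary of order at most $k$.

*Proof:* Fix one combination. Off a set of dimension at most $d-2$, the union of the boundaries of its constituents is locally a single smooth hypersurface. Where the combination jumps across it, some constituent jumps, with the same normal. Such points are dense in the jump set. So the new $\Sigma$ lies in the union of the old ones. □

For a dictionary of order one, we will find fixed features whose level sets contain all the jumps. This alone is not enough, because thresholding the features may fail to separate the components between those level sets. The next lemma repairs this with one partition that works for all thresholds. It asks for less than a partition into the monotone sets studied in [22], since its paths may leave a part.

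*Lemma 5:* Let $O$ be semialgebraic, let $h$ be a semialgebraic map on $O$, and let $f_1,\dots,f_N$ be continuous semialgebraic functions on $O$. There is a finite semialgebraic partition of $O$ with the following property. Any $x,y$ in one part with $h(x)=h(y)$ are joined by a path in $O$ on which $h$ is constant and each $f_i$ stays between $f_i(x)$ and $f_i(y)$.

*Proof:* For $N=0$, take a cylindrical decomposition of $\{(h(x),x):x\in O\}$. The fibers of its cells over the values of $h$ are path connected.

For $N\ge1$, apply the induction hypothesis to $O$, the map $(h,f_N)$ and the functions $f_1,\dots,f_{N-1}$. Then apply it again to each resulting part $P$, with the map $h$ and the same functions.

Let $x,y$ lie in one final part inside $P$, with $h(x)=h(y)$ and $f_N(x)\le f_N(y)$. The second application gives a path in $P$ that meets every requirement except possibly the one on $f_N$.

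Let $x'$ be the last point of this path at which $f_N=f_N(x)$. Let $y'$ be the first point, from $x'$ onward, at which $f_N=f_N(y)$. The portion from $x'$ to $y'$ meets all the requirements.

By the first application, we can join $x$ to $x'$, and $y'$ to $y$, by paths in $O$ on which $(h,f_N)$ is constant. Along these paths each other $f_i$ stays between its endpoint values, and hence between $f_i(x)$ and $f_i(y)$. Concatenate the three paths. □

*Proof of Theorem 2:* Assume (a). The facets of rank zero lie in a fixed semialgebraic null set $Z_0\subset\mathcal X$.

On a facet of rank one, $\rho$ is a scalar and $w=\pm1$. By (R3), $\rho$ takes boundedly many values on each $U_t$. By (1), $\rho$ is locally constant on each fiber of the submersion $z\mapsto x(z)$. So it also takes boundedly many values over each $x$. List the latter values as semialgebraic functions of $x$, using $x_1$ where a value is missing. By (R2), all level sets of these functions are null.

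Collect these functions over all facets, repeat them as needed, and rescale them into $[0,1]$. We obtain fixed functions $f_1,\dots,f_N$ and semialgebraic thresholds $\tau_i(a)\in[0,1]$ such that, apart from a set of dimension at most $d-2$,
$$J_a\subset Z_0\cup\bigcup_{i=1}^N\{x:f_i(x)=\tau_i(a)\}.$$

Choose an open semialgebraic set $O\subset\mathcal X$ of full measure that avoids $Z_0$ and on which all $f_i$ are continuous. Let $P_1,\dots,P_L$ be the partition from Lemma 5 with $h$ constant.

Suppose two points of one part give the same nonzero signs to all $f_i-\tau_i(a)$. By Lemma 5 they lie in the same component of $O\setminus\bigcup_i\{f_i=\tau_i(a)\}$. By (J), $1_{S_a}$ is almost everywhere constant on that component. Thus $1_{S_a}$ is almost everywhere a Boolean function of the $D=L+N$ indicators $1_{P_j}$ and $1\{f_i\ge\tau_i(a)\}$.

Put $T=(1_{P_1},\dots,1_{P_L},f_1,\dots,f_N)$. The multilinear expansion of a Boolean function of $D$ bits has coefficients of total absolute value at most $3^D$. Each monomial here is an orthant indicator evaluated at $T(x)$. Hence $1_{S_a}=F_a\circ T$ almost everywhere, with $\|F_a\|_v\le3^D$.

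The coefficients and knots of $F_a$ can be chosen semialgebraically in $a$. Integrating against $\mu$ and using Fubini's theorem proves (b).

Assume (b). Each family $\{T_i\ge u\}$ has one parameter, so its order is at most one. By Lemma 4, the dictionary $\{x:T(x)\ge u\}$, $u\in[0,1]^D$, also has order at most one. Theorem 1(i), applied to its ball of radius $CM$, gives risk $O(n^{-2/3+\epsilon})$. This proves (c).

Finally, if $k\ge2$, Theorem 1(ii) gives risk at least $cn^{-3/5}$. So (c) implies (a). □

## VII. Illustrations

Finding the rate now amounts to finding the possible normals. Table I gives several cases. The first two rows use Lemma 4.

**TABLE I. Order and minimax squared error, up to $n^{o(1)}$, under the assumptions of both parts of Theorem 1**

| Dictionary | Order | Squared error |
|---|---|---|
| Orthants, boxes, or leaves of axis-parallel trees | $1$ | $n^{-2/3}$ |
| Leaves of trees of fixed depth, with polynomial splits of fixed positive degree in any $s\le d$ covariates | $s$ | $n^{-(s+1)/(2s+1)}$ |
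| Any dictionary containing all half-spaces or all balls | $d$ | $n^{-(d+1)/(2d+1)}$ |
| $\{x:\det(x-a)>0\}$, for $j\times j$ matrices $x,a$ | $2j-1$ | $n^{-2j/(4j-1)}$ |

In the last row, $d=p=j^2$. The normals are the unit matrices of rank one, which form a set of dimension $2j-2$. Thus the order can lie strictly between one and $\min(d,p)$ for a single polynomial inequality.

For a further example, suppose the covariates determine a trajectory $F(x,\omega)$ over time $\omega\in[0,1]$. Let the basis functions record whether it stays below a reference curve:
$$S_a=\{x:F(x,\omega)\le G(a,\omega)\text{ for all }\omega\in[0,1]\}.$$
Here $F$ and $G$ are polynomials, and $\nabla_xF$ does not vanish. At a jump point the constraint is active at some $\omega$, so the normal is parallel to $\nabla_xF(x,\omega)$. Hence $k\le2$.

Ensembles of fixed-depth trees built from such rules therefore have squared error $O(n^{-3/5+\epsilon})$ under the assumptions of Theorem 1(i). The exponent is the same however many covariates enter $F$ and however many parameters enter $G$.

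## VIII. Conclusion

For semialgebraic indicator dictionaries, with bounded outcomes and a design density bounded above and below, the possible exponents of the minimax squared error are exactly
$$1,\ \tfrac23,\ \tfrac35,\ \tfrac47,\ \dots$$
The directions of the jumps decide which one occurs. HAL has exponent $2/3$ in every dimension because only finitely many directions are available at each point. Every other such dictionary with this exponent reduces to HAL after a fixed transformation of the covariates.

The factor $n^\epsilon$ cannot in general be replaced by a constant, since logarithmic factors are necessary already for axis-parallel dictionaries [5], [6]. We have not shown that a power of $\log n$ always suffices. Our constants depend on the dimension and the dictionary, and we make no claim about the cost of computation. The order also ignores null sets, so a classification over arbitrary covariate distributions would need a finer invariant.

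## References

[1] D. Benkeser and M. van der Laan, "The highly adaptive lasso estimator," in *IEEE International Conference on Data Science and Advanced Analytics*, 2016, pp. 689–696.

[2] M. van der Laan, "A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso," *International Journal of Biostatistics*, vol. 13, no. 2, 2017.

[3] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[4] A. F. Bibaut and M. J. van der Laan, "Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm," arXiv:1907.09244, 2019.

[5] B. Fang, A. Guntuboyina, and B. Sen, "Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation," *Annals of Statistics*, vol. 49, 2021.

[6] D. Ki and A. Guntuboyina, "What functions does XGBoost learn?" arXiv:2601.05444, 2026.

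[7] Y. Makovoz, "Random approximants and neural networks," *Journal of Approximation Theory*, vol. 85, 1996.

[8] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," arXiv:2101.12365, 2021.

[9] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[10] E. J. Candès and D. L. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Communications on Pure and Applied Mathematics*, vol. 57, 2004.

[11] J. Matoušek, "Efficient partition trees," *Discrete & Computational Geometry*, vol. 8, 1992.

[12] J. Parcet, M. de la Salle, and E. Tablate, "The local geometry of idempotent Schur multipliers," arXiv:2312.02895, 2023.

[13] A. Munch, T. A. Gerds, M. J. van der Laan, and H. C. W. Rytgaard, "Estimating conditional hazard functions and densities with the highly-adaptive lasso," arXiv:2404.11083, 2024.

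[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[17] G. Binyamini and D. Novikov, "The Yomdin–Gromov algebraic lemma revisited," *Arnold Mathematical Journal*, vol. 7, 2021.

[18] R. L. Bryant, S. S. Chern, R. B. Gardner, H. L. Goldschmidt, and P. A. Griffiths, *Exterior Differential Systems*. Springer, 1991.

[19] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[20] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, vol. 33, 2005.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

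[22] S. Basu, A. Gabrielov, and N. Vorobjov, "Monotone functions and maps," *Revista de la Real Academia de Ciencias Exactas, Físicas y Naturales, Serie A*, vol. 107, 2013.
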